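\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bts}{\ensuremath{\mathtt{bts}}\xspace}
\newcommand{\gbts}{\ensuremath{\mathtt{gbts}}\xspace}
\newcommand{\fc}{\ensuremath{\mathtt{fc}}\xspace}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\bs}{\mathcal{S}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Cl}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Mod}{\mathrm{Mod}_\Sigma}
\newcommand{\Fin}{\mathrm{Fin}_\Sigma}
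\newcommand{\fmodels}{\models_{\mathrm{fin}}}
\newcommand{\crit}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\same}{\mathsf{Same}}
\newcommand{\On}{\mathsf{On}}
\newcommand{\hon}{\hs^{\On}}
\newcommand{\Tup}{\mathsf{T}}
\newcommand{\Fst}{\mathsf{Fst}}
\newcommand{\Snd}{\mathsf{Snd}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\ray}{\mathrm{Ray}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\sA}{\mathfrak{A}}
\newcommand{\sB}{\mathfrak{B}}

\title{Bounded Treewidth Rulesets with Auxiliary Predicates\\ Are Expressively Complete in the Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of existential rules is \emph{finitely controllable} (\fc) if, with every database, it entails the same Boolean conjunctive queries over finite models as over all models. Ostropolski-Nalewaja and Thomazo recently found a pieceful ruleset, and so a bounded treewidth set (\bts), that is not \fc.

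We determine exactly how far the two semantics can diverge when auxiliary predicates are allowed. A class of finite instances is the projection of the finite models of a pieceful ruleset if and only if it is recursively enumerable, contains the empty and the critical instance, and is closed under direct products and duplication of terms. Arbitrary rulesets define no further classes. Moreover, every pieceful, \gbts or \bts ruleset has an extension of the same kind that, over the original signature, keeps its unrestricted models and reduces its finite models to any given subclass with these properties. It follows that finite entailment under pieceful rules expresses exactly the co-recursively enumerable, homomorphism-closed properties of non-empty databases. Binary auxiliary predicates and two-atom heads suffice, whereas single-head rules over a binary signature do not.
\end{abstract}

\section{Introduction}\label{sec:intro}

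This paper connects two questions about existential rules: their \emph{finite controllability} and their \emph{expressive power}.

\subsubsection*{Existential Rules}
An existential rule states that whenever one conjunction of atoms is matched, another one is matched too, possibly with the help of new elements. A database $\db$ and a ruleset $\rs$ entail a Boolean conjunctive query (CQ) $q$ if $q$ is true in all their models. It is enough to inspect one model, a \emph{universal} one, which can be built by applying the rules exhaustively. This procedure is called the \emph{chase}~\cite{DNR08}.

\subsubsection*{Reasoning in the Finite}
If the domain being described is known to be finite, only finite models should count. The chase may be infinite, and then it can miss queries that hold in all finite models. A ruleset for which this never happens is \emph{finitely controllable} (\fc). Inclusion dependencies~\cite{Rosati11}, guarded rules~\cite{BGO14} and sticky rules~\cite{GM17} have this property.

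\subsubsection*{Tree-Like Rulesets and Finite Controllability}
A \emph{bounded treewidth set} (\bts) has a universal model of finite treewidth for each database, and this makes unrestricted entailment decidable~\cite{BLMS11}. Restricting how rule applications attach to earlier ones gives the subclass of \emph{greedy} sets (\gbts)~\cite{BMRT11} and the still smaller class of \emph{pieceful} sets~\cite{BMT21}.

The work closest to ours is that of Ostropolski-Nalewaja and Thomazo~\cite{OT26}. They give three rules over a binary signature that are pieceful and not \fc. Their example separates the two semantics on one database and one query. It leaves open what the finite models of such rulesets can look like, and how much the unrestricted models tell us about them.

\subsubsection*{Expressive Power of Existential Rules}
Two kinds of characterization are relevant here.

\medskip\noindent\textbf{Definable Queries.}
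Under the unrestricted semantics, rules with auxiliary predicates express exactly the recursively enumerable (r.e.) homomorphism-closed queries~\cite{RT15}; see~\cite{ZZY16} for related results on whole ontologies. Rulesets with a terminating standard chase express exactly the decidable ones~\cite{BCKRT21}.

\medskip\noindent\textbf{Definable Classes of Models.}
Without auxiliary predicates, axiomatizability by dependencies is characterized through criticality, closure under direct products and a locality condition~\cite{MV86,CKP21,KP24}. Invariance under duplicating elements reflects the absence of equality~\cite{ZZJ20}.

\subsubsection*{Our Contribution}
We give characterizations of both kinds for tree-like rulesets in the finite, with auxiliary predicates allowed. Call a class of finite instances \emph{admissible} if it is r.e., contains the empty and the critical instance, and is closed under products and duplication of terms. The finite models of any ruleset, projected to a signature $\Sigma$, form an admissible class.

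Theorem~\ref{thm:main} shows that there is no other constraint. Take a pieceful, \gbts or \bts ruleset $\bs$ over $\Sigma$ and any admissible class $\K$ of its finite models. Then $\bs$ has an extension of the same kind whose unrestricted models project to the models of $\bs$, and whose finite models project to $\K$. The theorem of~\cite{OT26} follows from a single choice of $\bs$ and $\K$.

We deduce that finite entailment under pieceful rules expresses exactly the co-r.e.\ homomorphism-closed properties of non-empty databases (Corollary~\ref{cor:capture}). Our auxiliary predicates are at most binary and our new rules have at most two head atoms. Over a binary signature, one head atom is not enough (Proposition~\ref{prop:optimal}).

The proof has two parts. First we define $\K$ by rules that describe Boolean-valued models of a first-order sentence; a finite such model splits into a product of ordinary ones. Obtaining a product closure in this way is an idea from universal algebra, used by McKenzie for spectra of identities~\cite{McKenzie75}. Then we turn the example of~\cite{OT26} into a guard for these rules. In a finite model the guard holds of every relevant term, while the chase never derives it for a null.

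\section{Preliminaries}\label{sec:prelims}

\paragraph{Instances.}
A \emph{signature} is a finite non-empty set of predicates of positive arity. It is \emph{binary} if no arity exceeds~$2$. An \emph{instance} is a set of atoms whose terms come from countable supplies of \emph{constants} and \emph{nulls}, and a \emph{database} is a finite instance without nulls. We write $\adom(I)$ for the set of terms of $I$. The \emph{$\Sigma$-part} $I|_\Sigma$ consists of the atoms of $I$ with a predicate in $\Sigma$. For a first-order structure $\sA$, the instance $\sA|_\Sigma$ consists of the $\Sigma$-atoms true in $\sA$; elements in no such atom are forgotten.

A \emph{morphism} from $I$ to $J$ is a map on terms that sends atoms of $I$ to atoms of $J$. A \emph{homomorphism} is a morphism that fixes constants. Isomorphisms may rename constants, and all classes of instances are taken up to isomorphism.

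\paragraph{Products and blow-ups.}
The \emph{product} $I\times J$ consists of the atoms $P((a_1,b_1),\dots,(a_k,b_k))$ with $P(\bar a)\in I$ and $P(\bar b)\in J$. The \emph{critical instance} $\crit_\Sigma=\{P(c,\dots,c)\mid P\in\Sigma\}$ serves as the empty product. An instance $J$ is a \emph{blow-up} of $I$ if there are sets $X\supseteq\adom(J)$ and $Y\supseteq\adom(I)$ and a surjection $g\colon X\to Y$ such that
\[
P(\bar a)\in J\iff P(g(\bar a))\in I\qquad\text{for all predicates $P$ and tuples $\bar a$ over $X$.}
\]
Such a $g$ restricts to a surjection from $\adom(J)$ to $\adom(I)$. So $J$ arises from $I$ by duplicating terms.

\begin{definition}\label{def:admissible}
A class of finite instances over $\Sigma$ is \emph{admissible} if it is r.e., contains $\emptyset$ and $\crit_\Sigma$, and is closed under binary products and finite blow-ups.
\end{definition}

\subsection{Existential Rules}
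A \emph{rule} has the form $B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$. Its \emph{body} $B$ and \emph{head} $H$ are non-empty conjunctions of atoms over variables, without equality. The shared variables $\bar y$ form the \emph{frontier}. The rule is \emph{Datalog} if $\bar z$ is empty, and \emph{single-head} if $H$ is one atom. A \emph{ruleset} is a finite, possibly empty, set of rules. A \emph{CQ} is an existentially closed non-empty conjunction of atoms over variables.

A \emph{model} of $\db$ and $\rs$ is an instance that includes $\db$ and satisfies $\rs$. We write $\db,\rs\models q$ if all models satisfy $q$, and $\db,\rs\fmodels q$ if all finite ones do. The ruleset $\rs$ is \fc if these relations agree for all $\db$ and $q$. For a ruleset $\rs$, which may use \emph{auxiliary} predicates outside $\Sigma$, put
\[
\Mod(\rs)=\{M|_\Sigma \mid M\text{ satisfies }\rs\},\qquad
\Fin(\rs)=\{M|_\Sigma \mid M\text{ is finite and satisfies }\rs\}.
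\]

\begin{lemma}\label{lem:necessary}
Rules and CQs are preserved under products and blow-ups. For every ruleset $\rs$, the class $\Fin(\rs)$ is admissible.
\end{lemma}
\begin{proof}
A match of a body in $I\times J$ projects to both factors, and the two tuples of witnesses can be paired. A match in a blow-up of $I$ is sent by $g$ to a match in $I$, and the witnesses lift because $g$ is onto. The same arguments apply to CQs.

The class $\Fin(\rs)$ is r.e.\ because finite models can be listed. The empty instance satisfies $\rs$, as does the critical instance over $\Sigma$ and the predicates of $\rs$. Closure under products follows from $(M\times N)|_\Sigma=M|_\Sigma\times N|_\Sigma$. Finally, let $M$ be a finite model and let $g\colon\adom(J)\to\adom(M|_\Sigma)$ witness a finite blow-up, where $J$ and $M$ share no terms. Extend $g$ by the identity on $\adom(M)\setminus\adom(M|_\Sigma)$. Then $\{P(\bar a)\mid P(g(\bar a))\in M\}$ is a finite blow-up of $M$ with $\Sigma$-part $J$.
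\end{proof}

\paragraph{Derivations and universal models.}
A \emph{trigger} for $I$ is a rule together with a match of its body in $I$. Its \emph{output} is the head, instantiated by the match and by fresh nulls for the existential variables. A \emph{derivation} from $\db$ with $\rs$ is a finite or infinite sequence with $I_0=\db$ and $I_i=I_{i-1}\cup O_i$, where $O_i$ is the output of a trigger for $I_{i-1}$ whose rule is in $\rs$. We set $O_0=\emptyset$.

A model of $\db$ and $\rs$ is \emph{universal} if it has a homomorphism to each of their models. The union of any derivation has such homomorphisms, so it is universal whenever it is a model~\cite{DNR08}. This is the case for the \emph{oblivious chase}, which applies every trigger exactly once.

\subsection{Tree-Like Classes of Rules}
The treewidth $\tw(I)$ is that of the graph on $\adom(I)$ in which distinct terms are adjacent when they share an atom. We use the three classes in the form given in~\cite{OT26}.

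\begin{definition}\label{def:classes}
A ruleset is \bts if it has a universal model of finite treewidth with every database. Let $Z$ be the image of the frontier at step $i$ of a derivation from $\db$. The step is \emph{greedy} if $Z\subseteq\adom(\db)\cup\adom(O_j)$ for some $j<i$. It is \emph{pieceful} if $Z\subseteq\adom(\db)$ or $Z\subseteq\adom(O_j)$ for some $j<i$. A ruleset is \gbts (\emph{pieceful}) if all steps of all its derivations are greedy (pieceful).
\end{definition}

Pieceful implies \gbts, which implies \bts~\cite{BMRT11}. All three notions quantify over every database, including those that use auxiliary predicates.

\section{The Construction}\label{sec:construction}

\begin{theorem}\label{thm:main}
Let $\bs$ be a ruleset over $\Sigma$ and let $\K$ be a class of finite instances over $\Sigma$. There is a ruleset $\rs$ with
\[
\Mod(\rs)=\Mod(\bs)\qquad\text{and}\qquad\Fin(\rs)=\K
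\]
if and only if $\K$ is admissible and all its members satisfy $\bs$. In that case $\rs\supseteq\bs$ can be chosen so that:
\begin{enumerate}[label=(\alph*)]
\item if $\bs$ is pieceful, \gbts or \bts, then $\rs$ is pieceful, \gbts or \bts, respectively;
\item all auxiliary predicates have arity at most $2$, and all rules of $\rs\setminus\bs$ have at most two head atoms.
\end{enumerate}
\end{theorem}

The empty ruleset is pieceful. So every admissible class is $\Fin(\rs)$ for a pieceful $\rs$ whose unrestricted models project to \emph{all} instances over $\Sigma$. To recover the theorem of~\cite{OT26}, let $\Sigma=\{P\}$ and let $\K$ consist of the finite models of $P(x,y)\to P(x,x)$. Then $\{P(a,b)\}$ and $\rs$ entail $\exists x\,P(x,x)$ in the finite only.

We start from a ruleset with the right finite models, ignoring the shape of its chase. Call a ruleset \emph{$\Sigma$-tame} if predicates of $\Sigma$ occur in no head of a non-Datalog rule.

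\begin{proposition}\label{prop:horn}
For every admissible class $\K$ over $\Sigma$ there is a $\Sigma$-tame ruleset $\hs$ with $\Fin(\hs)=\K$, whose auxiliary predicates have arity at most $2$ and whose heads have at most two atoms.
\end{proposition}

The proof is in Section~\ref{sec:horn}. For now let $\hs$ be any $\Sigma$-tame ruleset, with set of auxiliary predicates $\Gamma$. Take new predicates $\A,\E,\same,\On$, and let the \emph{guard} $\gs$ consist of the following rules, where \eqref{g1} is included for each $P\in\Sigma\cup\Gamma$ and each position $i$:
\begin{align}
P(x_1,\dots,x_k)&\to\A(x_i)\tag{$\gamma_1$}\label{g1}\\
\A(x)&\to\exists z\;\E(x,z)\tag{$\gamma_2$}\label{g2}\\
\E(x,y)&\to\exists z\;\E(y,z)\tag{$\gamma_3$}\label{g3}\\
\E(x,y)&\to\same(y,y)\tag{$\gamma_4$}\label{g4}\\
\same(y,y')\wedge\E(x,y)\wedge\E(x',y')&\to\same(x,x')\tag{$\gamma_5$}\label{g5}\\
\A(x)\wedge\same(y,x)\wedge\E(z,y)&\to\On(x)\tag{$\gamma_6$}\label{g6}
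\end{align}
Rules \eqref{g3}--\eqref{g5} are the ruleset of~\cite{OT26}, and the body of \eqref{g6} is the query used there. Obtain $\hon$ from $\hs$ by adding to each body the atom $\On(x)$ for every variable $x$ of that body. Our ruleset is
\[
\rs=\bs\cup\hon\cup\gs.
\]
Informally, each term grows a path and is switched on when that path meets itself. The rules of $\hs$ may look only at terms that are switched on.

For a term $t$, put $t_0=t$, take fresh nulls $t_1,t_2,\dots$, and define
\[
\ray(t)=\{\A(t_0)\}\cup\{\E(t_i,t_{i+1}),\ \same(t_i,t_i)\mid i\geq0\}.
\]
The next lemma restates the argument of~\cite{OT26} in the form we need.

\begin{lemma}\label{lem:ray}
The instance $\ray(t)$ satisfies \eqref{g2}--\eqref{g6}. If $M$ satisfies $\gs$ and $\A(a)\in M$, then some morphism from $\ray(t)$ to $M$ sends $t$ to $a$. If $M$ is also finite, then $\On(a)\in M$.
\end{lemma}
\begin{proof}
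Rules \eqref{g2}--\eqref{g4} hold in $\ray(t)$ by definition. Rule \eqref{g5} holds because $\same$ is the identity and $\E$-predecessors are unique. The body of \eqref{g6} has no match because $t_0$ has no predecessor.

In $M$, rules \eqref{g2} and \eqref{g3} give an infinite $\E$-walk $a=m_0,m_1,\dots$. We have $\same(m_i,m_i)$ for $i\geq1$ by \eqref{g4}, and then for $i=0$ by \eqref{g5}. So $t_i\mapsto m_i$ is a morphism. If $M$ is finite, then $m_{c+d}=m_c$ for some $c\geq0$ and $d\geq1$, and thus $\same(m_{c+d},m_c)\in M$. Using \eqref{g5} $c$ times gives $\same(m_d,a)$. Since $\E(m_{d-1},m_d)\in M$, rule \eqref{g6} gives $\On(a)$.
\end{proof}

\paragraph{Unrestricted Models.}
When infinite paths are available, no term needs to be switched on.

\begin{lemma}\label{lem:unrestricted}
$\Mod(\rs)=\Mod(\bs)$.
\end{lemma}
\begin{proof}
One inclusion follows from $\bs\subseteq\rs$. For the other, let $I$ be an instance over $\Sigma$ satisfying $\bs$, and add pairwise disjoint rays $\ray(t)$ for $t\in\adom(I)$. The result has $\Sigma$-part $I$ and satisfies $\bs$ and \eqref{g1}. The bodies of \eqref{g2}--\eqref{g6} are connected, so each match lies within one ray, and Lemma~\ref{lem:ray} applies. No body of $\hon$ has a match, as there is no $\On$-atom.
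\end{proof}

In particular, let $\bs=\emptyset$ and let $\db$ be over $\Sigma$. By this proof and Lemma~\ref{lem:ray}, attaching a ray to each constant of $\db$ gives a universal model of $\db$ and $\rs$. This model does not depend on $\hs$.

\paragraph{Finite Models.}
In the finite, the added $\On$-atoms restrict nothing.

\begin{lemma}\label{lem:finite}
$\Fin(\rs)=\Fin(\hs)\cap\Mod(\bs)$.
\end{lemma}
\begin{proof}
Let $M$ be a finite model of $\rs$. By \eqref{g1} and Lemma~\ref{lem:ray}, $\On$ holds of every term that occurs in an atom of $M$ over $\Sigma\cup\Gamma$. So every trigger for $\hs$ gives a trigger for $\hon$, and $M$ satisfies both $\hs$ and $\bs$.

Conversely, let $M$ be a finite model of $\hs$ whose $\Sigma$-part satisfies $\bs$. Add all atoms over $\adom(M)$ with predicates $\A,\E,\same,\On$. This gives a finite model of $\rs$ with the same $\Sigma$-part.
\end{proof}

\section{Why \texorpdfstring{$\hs$}{H} Exists}\label{sec:horn}

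Fix an admissible class $\K$ over $\Sigma$. We describe it first by a universal sentence, then by Horn clauses with function symbols, and finally by rules. First-order structures have non-empty universes.

\paragraph{A Universal Sentence.}
The first step is a standard padding argument. It uses Fagin's theorem~\cite{Fagin74}: an isomorphism-closed class of finite $\Sigma$-structures is in NP if and only if it is the class of $\Sigma$-reducts of the finite models of a first-order sentence over a finite relational signature extending $\Sigma$.

\begin{lemma}\label{lem:universal}
There are a signature $\tau\supseteq\Sigma$ containing a binary predicate ${\approx}\notin\Sigma$, a finite set $F$ of function symbols of positive arity, and a quantifier-free, equality-free formula $\theta(\bar x)$ over $\tau\cup F$ such that:
\begin{enumerate}[label=(\roman*)]
\item in each finite model $\sA$ of $\forall\bar x\,\theta$, the relation $\approx$ is a congruence and $(\sA/{\approx})|_\Sigma\in\K$;
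\item each $I\in\K$ is the $\Sigma$-part of a finite model of $\forall\bar x\,\theta$ with at least two elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a Turing machine that halts exactly on the codes of members of $\K$. Consider the finite $\Sigma$-structures $\sA$ such that, for some numbering of $\adom(\sA|_\Sigma)$, the machine halts on the code of $\sA|_\Sigma$ within $|\sA|$ steps. This class is closed under isomorphism and lies in NP. The $\Sigma$-part of each member is in $\K$, and each $I\in\K$ becomes a member once sufficiently many isolated elements are added. Let $\varphi$ be a sentence given for this class by Fagin's theorem.

Put a dummy universal quantifier in front of a prenex form of $\varphi$, and Skolemize. Replace equality by a new predicate $\approx$. Conjoin the universal axioms stating that $\approx$ is an equivalence compatible with all predicates and functions, and write the result as $\forall\bar x\,\theta$. The quotient of any of its models satisfies $\varphi$, which gives~(i). Any model of $\varphi$ expands to a model of $\forall\bar x\,\theta$ with $\approx$ as the identity, which gives~(ii).
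\end{proof}

\paragraph{Horn Clauses.}
The formula $\theta$, which we write with $\wedge,\vee,\neg$, need not be Horn. We therefore let each element also denote a truth value, and compute the value of $\theta$ by a term. Introduce function symbols $\sqcap,\sqcup,-$ for the Boolean operations, a ternary symbol $\mix$, and for each $P\in\tau$ a function symbol $v_P$ of the same arity as $P$.

For a quantifier-free formula $\chi$ over $\tau\cup F$, let $\val{\chi}$ be the term obtained by replacing each atom $P(\bar s)$ with $v_P(\bar s)$, and $\wedge,\vee,\neg$ with $\sqcap,\sqcup,-$. Take a new binary predicate $\sim$, read as ``has the same truth value as''. We write $s\sqsubseteq t$ for the atom $(s\sqcap t)\sim s$, and $\true(s)$ for the atom $s\sim(s\sqcup-s)$. Let $\Pi$ consist of the following universally closed Horn clauses, whose only predicates are $\sim$ and those of $\Sigma$.
\begin{enumerate}[label=(C\arabic*)]
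\item\label{c1} The clauses stating that $\sim$ is an equivalence compatible with $\sqcap,\sqcup,-$. The identities of distributive lattices, written with $\sim$. The atoms $(x\sqcap(y\sqcup-y))\sim x$ and $(x\sqcup(y\sqcap-y))\sim x$.
\item\label{c2} $\true(\val{\theta(\bar x)})$.
\item\label{c3} $b\sqsubseteq v_\approx(\mix(b,x,y),x)$ and $-b\sqsubseteq v_\approx(\mix(b,x,y),y)$.
\item\label{c4} $P(\bar x)\to\true(v_P(\bar x))$ and $\true(v_P(\bar x))\to P(\bar x)$, for each $P\in\Sigma$.
\end{enumerate}

\begin{lemma}\label{lem:boolean}
The $\Sigma$-parts of the finite models of $\Pi$ are exactly the members of $\K$.
\end{lemma}
\begin{proof}
Let $I\in\K$. Take $\sA$ as in Lemma~\ref{lem:universal}(ii), and name two distinct elements $0$ and $1$. Regard $1$ as true and every other element as false, and let $\sim$ relate elements with the same truth value. Let $\sqcap,\sqcup,-$ compute the Boolean operations, with results in $\{0,1\}$. Let $v_P(\bar a)$ be $1$ if $P(\bar a)$ holds in $\sA$, and $0$ otherwise. Let $\mix(b,x,y)$ be $x$ if $b=1$, and $y$ otherwise. Then \ref{c1} and \ref{c4} hold by construction, \ref{c2} holds because $\sA\models\forall\bar x\,\theta$, and \ref{c3} holds because $\approx$ is reflexive. So $I$ is the $\Sigma$-part of a finite model of $\Pi$.

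Conversely, let $\sB$ be a finite model of $\Pi$ with universe $B$. By \ref{c1}, $B/{\sim}$ is a finite Boolean algebra; write $[b]$ for the class of $b$. If the algebra has one element, then all $\Sigma$-atoms over $B$ hold by \ref{c4}. In this case $\sB|_\Sigma$ is a blow-up of $\crit_\Sigma$ and belongs to $\K$.

Otherwise, let $u_1,\dots,u_n$ be the minimal non-zero elements of the algebra. Define a structure $\sA_i$ over $\tau\cup F$ with universe $B$ as follows. The symbols of $F$ are interpreted as in $\sB$, and
\[
\sA_i\models P(\bar a)\iff u_i\leq[v_P(\bar a)]\qquad(P\in\tau).
\]
Testing whether an element lies above $u_i$ is a Boolean homomorphism to the two-element algebra. By induction, a quantifier-free formula $\chi(\bar a)$ therefore holds in $\sA_i$ exactly when the class of the value of $\val{\chi}$ at $\bar a$ lies above $u_i$. By \ref{c2}, $\sA_i\models\forall\bar x\,\theta$. Let $\approx_i$ be the interpretation of $\approx$ in $\sA_i$. By Lemma~\ref{lem:universal}(i), it is a congruence and $I_i=(\sA_i/{\approx_i})|_\Sigma$ belongs to $\K$.

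Let $g\colon B\to\prod_i B/{\approx_i}$ send each element to the tuple of its classes. An element of a finite Boolean algebra is the top exactly when it lies above every $u_i$. So for $P\in\Sigma$, \ref{c4} gives
\[
\sB\models P(\bar a)\iff \sA_i\models P(\bar a)\text{ for all }i\iff P(g(\bar a))\in I_1\times\dots\times I_n.
\]
It remains to show that $g$ is onto. Let $a_1,\dots,a_n\in B$, and choose $b_i$ with $[b_i]=u_i$. Put $c_1=a_1$ and $c_i=\mix(b_i,a_i,c_{i-1})$ for $i\geq2$. By \ref{c3} we have $c_i\approx_i a_i$. For $j\neq i$ we have $u_j\leq-u_i$, so \ref{c3} also gives $c_i\approx_j c_{i-1}$. Hence $c_n\approx_i a_i$ for all $i$, as required.

Thus $\sB|_\Sigma$ is a blow-up of $I_1\times\dots\times I_n$, and it belongs to $\K$ by admissibility.
\end{proof}

\paragraph{Rules.}
We now remove the function symbols. Let $r$ be their largest arity in $\Pi$. A unary predicate $\Tup_j$ will hold of terms that represent $j$-tuples, and longer tuples are built one component at a time. The ruleset $\hs$ contains
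\begin{align}
P(x_1,\dots,x_k)&\to\Tup_1(x_i)\tag{$\eta_1$}\label{h1}\\
\Tup_{j-1}(w)\wedge\Tup_1(x)&\to\exists z\;\Fst_j(z,w)\wedge\Snd_j(z,x)\tag{$\eta_2$}\label{h2}\\
\Fst_j(z,w)&\to\Tup_j(z)\tag{$\eta_3$}\label{h3}\\
\Tup_m(w)&\to\exists y\;\Val_f(w,y)\tag{$\eta_4$}\label{h4}\\
\Val_f(w,y)&\to\Tup_1(y)\tag{$\eta_5$}\label{h5}
\end{align}
for all $P\in\Sigma$ and positions $i$, all $2\leq j\leq r$, and all function symbols $f$ of $\Pi$, where $m$ is the arity of $f$.

It also contains a Datalog rule $\kappa^\flat$ for each clause $\kappa\in\Pi$. For every subterm $s$ of $\kappa$, variables included, take a variable $x_s$. Replace each argument $s$ of an atom of $\kappa$ by $x_s$. Then add to the body $\Tup_1(x_s)$ for every subterm $s$, and for every subterm $s=f(s_1,\dots,s_m)$ add
\[
\bigwedge_{j=2}^m\big(\Fst_j(w_{s,j},w_{s,j-1})\wedge\Snd_j(w_{s,j},x_{s_j})\big)\ \wedge\ \Val_f(w_{s,m},x_s).
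\]
Here $w_{s,1}$ stands for $x_{s_1}$, and the other $w_{s,j}$ are new variables.

\begin{proof}[Proof of Proposition~\ref{prop:horn}]
The ruleset $\hs$ is $\Sigma$-tame and meets the bounds on arities and heads.

Let $I\in\K$. By Lemma~\ref{lem:boolean}, $I=\sB|_\Sigma$ for a finite model $\sB$ of $\Pi$, with universe $B$. Keep the atoms of $\sB$ over $\Sigma\cup\{\sim\}$. Interpret $\Tup_1,\dots,\Tup_r$ by the disjoint sets $B,B^2,\dots,B^r$. Let $\Fst_j$ link a $j$-tuple to its prefix of length $j-1$, let $\Snd_j$ link it to its last component, and let $\Val_f$ be the graph of $f$. Rules \eqref{h1}--\eqref{h5} hold. A match of the body of $\kappa^\flat$ assigns elements of $B$ to the variables of $\kappa$ and, by induction on $s$, sends $x_s$ to the value of $s$. So $\kappa^\flat$ holds because $\kappa$ does. Thus $I\in\Fin(\hs)$.

Conversely, let $M$ be a finite model of $\hs$ and put $B=\{a\mid\Tup_1(a)\in M\}$. By \eqref{h1}, $\adom(M|_\Sigma)\subseteq B$. If $B$ is empty, then $M|_\Sigma=\emptyset\in\K$. Otherwise, choose one witness $p_j(w,x)$ for each match of \eqref{h2} and one witness $e_f(w)$ for each match of \eqref{h4}. For $a_1,\dots,a_m\in B$ set
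\[
w_1=a_1,\qquad w_j=p_j(w_{j-1},a_j),\qquad f(a_1,\dots,a_m)=e_f(w_m).
\]
By \eqref{h3} and \eqref{h5} this defines a function $B^m\to B$. Let $\sB$ be the structure on $B$ with these functions and with the relations that $M$ induces for $\Sigma\cup\{\sim\}$.

Consider an assignment that satisfies the body of a clause $\kappa$ in $\sB$. Send each $x_s$ to the value of $s$, and each $w_{s,j}$ to the corresponding chosen witness. This matches the body of $\kappa^\flat$ in $M$, so the head of $\kappa$ holds in $\sB$. Hence $\sB\models\Pi$, and $M|_\Sigma=\sB|_\Sigma\in\K$ by Lemma~\ref{lem:boolean}.
\end{proof}

\section{Why \texorpdfstring{$\rs$}{R} Is as Tree-Like as \texorpdfstring{$\bs$}{S}}\label{sec:pieceful}

A database may contain $\E$-cycles or $\On$-atoms, so the rules of $\hon$ can fire. We show that they fire on constants only. Fix a derivation with $\rs$ from an arbitrary database $\db$. Its constants all lie in $\adom(\db)$. Call a null a \emph{ray null} if it is created by \eqref{g2} or \eqref{g3}. Invariants \ref{i1} and \ref{i2} below adapt those of~\cite{OT26}.

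\begin{lemma}\label{lem:invariants}
Throughout the derivation:
\begin{enumerate}[label=(I\arabic*)]
\item\label{i1} The second argument of any $\E$-atom outside $\db$ is a ray null, and each ray null has a unique $\E$-predecessor.
\item\label{i2} The two arguments of any $\same$-atom are equal or are both constants.
\item\label{i3} Ray nulls occur only in $\E$-atoms and $\same$-atoms.
\item\label{i4} The argument of any $\On$-atom is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i1}: Only \eqref{g2} and \eqref{g3} output $\E$-atoms, and each application outputs one edge into a fresh ray null.

\ref{i2}: We use induction on the steps. The claim holds in $\db$ and is preserved by \eqref{g4}. Suppose \eqref{g5} is applied to $\same(b,b')$, $\E(a,b)$ and $\E(a',b')$. If $b$ and $b'$ are constants, both edges lie in $\db$ by \ref{i1}, so $a$ and $a'$ are constants. Otherwise $b=b'$ is a null, and \ref{i1} gives $a=a'$.

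\ref{i3}: Atoms with other predicates are output only by $\bs$, $\hon$, \eqref{g1} and \eqref{g6}. These rules create no ray nulls. Each of their frontier variables occurs in a body atom whose predicate is neither $\E$ nor $\same$, so by induction it is not mapped to a ray null.

\ref{i4}: Suppose \eqref{g6} is applied to $\A(n)$, $\same(b,n)$ and $\E(a,b)$, where $n$ is a null. Then $b=n$ by \ref{i2}, so $n$ is a ray null by \ref{i1}. The atom $\A(n)$ contradicts \ref{i3}.
\end{proof}

Let $\db'$ be $\db$ together with all $\Sigma$-atoms output by $\hon$ in the derivation. By \ref{i4} and $\Sigma$-tameness, these atoms contain only constants. So $\db'$ is a database and $\adom(\db')=\adom(\db)$. Since $\gs$ outputs no $\Sigma$-atoms, we have:
\begin{equation}\label{eq:sub}
\text{the steps that use $\bs$, with the same triggers and outputs, form a derivation from $\db'$ with $\bs$.}\tag{$*$}
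\end{equation}

\begin{proposition}\label{prop:pieceful}
If $\bs$ is pieceful, so is $\rs$. If $\bs$ is \gbts, so is $\rs$.
\end{proposition}
\begin{proof}
A step is pieceful if its frontier is mapped to constants. It is also pieceful if its frontier is mapped to a single null, since that null occurs in an earlier output. Every step using $\hon$ or $\gs$ is of one of these kinds. For $\hon$ this follows from \ref{i4}, and for \eqref{g5} from \ref{i2} applied to the output. The remaining rules of $\gs$ have one frontier variable.

By \eqref{eq:sub} and $\adom(\db')=\adom(\db)$, a step using $\bs$ is pieceful if $\bs$ is pieceful, and greedy if $\bs$ is \gbts.
\end{proof}

\begin{proposition}\label{prop:bts}
If $\bs$ is \bts, so is $\rs$.
\end{proposition}
\begin{proof}[Proof sketch]
By \ref{i4}, the oblivious chase applies $\hon$ only finitely often. Replace its $\Sigma$-part by a universal model of $\db'|_\Sigma$ and $\bs$ of finite treewidth, and attach rays to the new nulls. Apart from finitely many terms, only trees are added to that model. Appendix~\ref{apx:bts} gives the full proof.
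\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rs$ exists, then $\K$ is admissible by Lemma~\ref{lem:necessary}, and $\K\subseteq\Mod(\rs)=\Mod(\bs)$. Conversely, take $\hs$ from Proposition~\ref{prop:horn} and let $\rs=\bs\cup\hon\cup\gs$. Lemmas~\ref{lem:unrestricted} and~\ref{lem:finite} give the two equalities. Propositions~\ref{prop:pieceful} and~\ref{prop:bts} give~(a), and (b) holds by construction.
\end{proof}

\section{What Finite Entailment Can Express}\label{sec:entailment}

Suppose $h$ is a morphism from a database $\db$ to a finite instance $I$, and rename $I$ so that they share no terms. Extend $h$ by the identity on $\adom(I)$ and take all atoms that it maps into $I$. This shows:
\begin{equation}\label{eq:contain}
\text{some finite blow-up of $I$ includes $\db$.}\tag{$\dagger$}
\end{equation}
A blow-up of $I$ satisfies the same CQs as $I$.

We first describe the possible finite entailment relations, for all databases and queries at once. For a class $\Cl$ of finite instances, write $\db\models_\Cl q$ if $q$ holds in every member of $\Cl$ that receives a morphism from $\db$.

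\begin{corollary}\label{cor:relations}
On non-empty databases and CQs over $\Sigma$, the finite entailment relations of rulesets are exactly the relations $\models_\Cl$ for r.e.\ classes $\Cl$ of finite instances over $\Sigma$. Each is realized by a pieceful ruleset $\rs$ for which, on such databases and CQs, $\db,\rs\models q$ holds only if $\db\models q$.
\end{corollary}
\begin{proof}
Given a ruleset $\rs$, take $\Cl=\Fin(\rs)$ and use Lemma~\ref{lem:necessary} and \eqref{eq:contain}.

Given $\Cl$, let $\K$ consist of $\emptyset$ and the finite blow-ups of products of finitely many, possibly zero, members of $\Cl$. A product of blow-ups is a blow-up of the product, so $\K$ is admissible. Take $\rs$ from Theorem~\ref{thm:main} with $\bs=\emptyset$. Since $\db\in\Mod(\rs)$, the claim on unrestricted entailment holds. If $\db\not\models_\Cl q$, then \eqref{eq:contain} gives a member of $\K$ that includes $\db$ and falsifies $q$. If $\db\models_\Cl q$, consider any $J\in\K$ that includes $\db$. It is a blow-up of a product of members of $\Cl$. Each factor receives a morphism from $\db$ and so satisfies $q$. Hence $J$ satisfies $q$.
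\end{proof}

For a single query we obtain a finite-model counterpart of~\cite{RT15}, already for pieceful rules. As usual in that line of work, a class $\Q$ of databases over $\Sigma$ is \emph{homomorphism-closed} if it contains every database over $\Sigma$ that receives a morphism from one of its members.

\begin{corollary}\label{cor:capture}
For a class $\Q$ of non-empty databases over $\Sigma$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $\Q$ is co-r.e.\ and homomorphism-closed.
\item There are a ruleset $\rs$ and a CQ $q$ such that $\Q=\{\db\text{ over }\Sigma\mid\db,\rs\fmodels q\}$.
\item Statement (2) holds with $q=\exists x\,\Goal(x)$ and a pieceful $\rs$ with at most binary auxiliary predicates and at most two atoms per head, such that $\db,\rs\not\models q$ for every $\db$ over $\Sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (3) implies (2). Assume (2). Listing finite countermodels shows that $\Q$ is co-r.e. If $\db$ has a morphism to $\db'$, then \eqref{eq:contain} turns a finite countermodel for $\db'$ into one for $\db$. This gives (1).

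Assume (1), and take a new unary predicate $\Goal$. Let $\K$ consist of the finite instances over $\Sigma\cup\{\Goal\}$ that contain a $\Goal$-atom or whose $\Sigma$-part is not isomorphic to a member of $\Q$. This class is r.e.\ and contains the empty and the critical instance. Let $I,J\in\K$. If the $\Sigma$-part of $I\times J$ is in $\Q$, then so are those of $I$ and $J$. Both then contain a $\Goal$-atom, and so does $I\times J$. The same argument applies to blow-ups, so $\K$ is admissible.

Apply Theorem~\ref{thm:main} to $\Sigma\cup\{\Goal\}$, $\K$ and $\bs=\emptyset$. If $\db\in\Q$, every member of $\K$ that includes $\db$ contains a $\Goal$-atom. If $\db\notin\Q$, then $\db\in\K$, which yields a finite countermodel. In either case $\db$ is the projection of an unrestricted model to $\Sigma\cup\{\Goal\}$, so $\db,\rs\not\models q$.
\end{proof}

\paragraph{The Size of Heads.}
Only \eqref{h2} has two head atoms. Replacing $\Fst_j(z,w)\wedge\Snd_j(z,x)$ by one ternary atom throughout, and using that atom as the body of \eqref{h3}, leaves the proofs unchanged. So single heads suffice if auxiliary predicates may be ternary.

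We cannot have both single heads and a binary signature. In that format, a non-Datalog rule has at most one frontier variable. The next proposition then shows that Corollary~\ref{cor:capture}, and with it Theorem~\ref{thm:main}, would fail. View databases over one binary predicate $P$ as directed graphs. Non-3-colourability is decidable and homomorphism-closed, but no Datalog query defines it on finite graphs~\cite{FV98,Dawar98}.

\begin{proposition}\label{prop:optimal}
Let $\rs$ be a ruleset whose non-Datalog rules have at most one frontier variable, and let $q$ be a CQ. Then $\{\db\text{ over }\{P\}\mid\db,\rs\fmodels q\}$ is not the class of non-3-colourable graphs.
\end{proposition}
\begin{proof}
Suppose it is. The complete loopless graph $\db_3$ on three vertices is 3-colourable, so $\db_3$ and $\rs$ have a finite model $M\not\models q$. For each non-Datalog rule $\rho$, let $x_\rho$ be its frontier variable, or any body variable if the frontier is empty. The head mentions no other body variable. So we can choose maps $f_{\rho,z}\colon\adom(M)\to\adom(M)$, one for each existential variable $z$, such that each body match $h$ in $M$ extends to the head by $z\mapsto f_{\rho,z}(h(x_\rho))$. Let $T$ be the finite monoid generated by all these maps.

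Given a graph $\db$, identify each vertex $a$ with $(a,\mathrm{id})$. Let $N(\db)$ be the least instance over $\adom(\db)\times T$ that includes $\db$ and is closed under $\rs$, where a match with $x_\rho\mapsto(a,t)$ uses the witnesses $z\mapsto(a,f_{\rho,z}\circ t)$. This is a finite model of $\db$ and $\rs$. Hence $N(\db)\models q$ if $\db$ is not 3-colourable. If instead $g$ is a morphism from $\db$ to $\db_3$, then $(a,t)\mapsto t(g(a))$ maps $N(\db)$ into $M$, by induction on the construction. In that case $N(\db)\not\models q$.

Finally, $N(\db)\models q$ is a Datalog query on $\db$. Represent an atom $Q((a_1,t_1),\dots,(a_k,t_k))$ as $Q_{t_1,\dots,t_k}(a_1,\dots,a_k)$, and start with the rule $P(x,y)\to P_{\mathrm{id},\mathrm{id}}(x,y)$. Make one copy of each rule for every assignment of elements of $T$ to its body variables, and likewise for $q$. If $x_\rho$ has index $t$, replace each existential variable $z$ by $x_\rho$ with index $f_{\rho,z}\circ t$. The resulting finite Datalog program defines non-3-colourability, a contradiction.
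\end{proof}

This limit is not caused by treewidth. Any ruleset can be made $\Sigma$-tame without changing $\Fin$: replace each $P\in\Sigma$ in heads by a new copy $P'$, and add $P'(\bar x)\to P(\bar x)$. Since $\gs$ is binary and single-head, Lemma~\ref{lem:finite} and Proposition~\ref{prop:pieceful} turn every binary single-head ruleset into a pieceful one of that format with the same class $\Fin$, for any binary $\Sigma$.

\section{Conclusion}\label{sec:conclusion}

Once auxiliary predicates are allowed, being pieceful, \gbts or \bts puts no restriction on the projected finite models of a ruleset. These form an admissible class, and every admissible class occurs. The class can be chosen freely among the finite models of a given ruleset of one of these kinds, without changing the projected unrestricted models.

Two questions remain. Proposition~\ref{prop:optimal} shows that binary single-head rules express less in the finite, and we have no exact description of what they do express. Our construction also depends on auxiliary predicates, so it does not say which classes of finite instances pieceful rulesets define without them.

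\section{AI Use Disclaimer}
The text and proofs of this paper were produced by an AI system.

\appendix
\section{Full Proofs}

\subsection{The Proof of Proposition~\ref{prop:bts}}\label{apx:bts}

\begin{proof}
Let $\db$ be any database, let $U$ be the union of an oblivious chase from $\db$ with $\rs$, and define $\db'$ as in Section~\ref{sec:pieceful}. By \eqref{eq:sub}, $U|_\Sigma$ is the union of a derivation from $\db'|_\Sigma$ with $\bs$. It satisfies $\bs$, so it is a universal model of $\db'|_\Sigma$ and $\bs$. Let $W$ be another such universal model, of finite treewidth and sharing no nulls with $U$. There are homomorphisms between $W$ and $U|_\Sigma$ in both directions. Hence $W$ is over $\Sigma$, and the two have the same constants and the same null-free atoms.

Let $X$ consist of $\adom(\db)$ and the nulls created by $\hon$. By \ref{i4} there are finitely many triggers for $\hon$, so $X$ is finite. Let $Y\supseteq X$ be the set of terms reachable from $X$ along directed $\E$-paths of $U$. By \ref{i1}, $Y\setminus X$ consists of ray nulls. Let $U_0$ be the set of atoms of $U$ with all terms in $Y$, and put
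\[
U'=U_0\cup W\cup\bigcup_{t\text{ a null of }W}\ray(t).
\]

\emph{$U'$ is a model.} It includes $\db$. All nulls of $U|_\Sigma$ are created by $\bs$, so none lies in $Y$. The $\Sigma$-atoms of $U_0$ are therefore null-free and belong to $W$. Thus $U'|_\Sigma=W$, and $U'$ satisfies $\bs$.

The instance $U_0$ satisfies $\hon\cup\gs$. Indeed, each trigger for these rules in $U_0$ was applied in the chase, and any null it created is in $X$ or is an $\E$-successor of a term of $Y$. A body of $\hon$ can match in $U'$ only on constants, and all null-free atoms of $U'$ are in $U_0$. So $U'$ satisfies $\hon$.

Rule \eqref{g1} holds for atoms of $W$: their nulls satisfy $\A$ through the rays, and their constants satisfy $\A$ in $U$ and thus in $U_0$. The bodies of \eqref{g2}--\eqref{g6} are connected, and the added rays share no terms with $U_0$ or with each other. So each match lies in $U_0$ or in a single ray, and these rules hold as well.

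\emph{$U'$ is universal.} A homomorphism from $W$ to $U|_\Sigma$ agrees with the identity on $U_0$, since $W$ and $U_0$ share only constants. By \eqref{g1} and Lemma~\ref{lem:ray}, their union extends to the rays. So $U'$ has a homomorphism to the universal model $U$.

\emph{$U'$ has finite treewidth.} Delete $X$ from the graph of $U'$. By \ref{i1}--\ref{i3}, the terms of $Y\setminus X$ induce a forest, and they have no other neighbours left. The rest is a subgraph of the graph of $W$ with a path attached to each null. Adding $X$ to every bag of a tree decomposition gives $\tw(U')\leq|X|+\max(\tw(W),1)$.
\end{proof}

\end{document}
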